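\documentclass[a4paper,10pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\section*{An Euler Characteristic Method for Change-point Models}

{\small \textbf{Key words:} Gaussian fields, epidemic change, Euler characteristic, asymptotic expansion, Brownian sheet.

\begin{center}\textbf{Abstract}\end{center}

The $p$-value of a test for an epidemic change is, in the limit, an excursion probability of a nowhere differentiable two-parameter field. Outside a few solvable cases only its leading asymptotic term has been available. We order the excursion set by inclusion and show that its mean Euler characteristic is given by a linear equation. For Brownian fields this equation yields an explicit series in the level $u$, for every smooth rejection region and data of any dimension. We determine its accuracy. For scans over intervals the relative error is $O(u^{-6})$, this order is attained, and for scalar data with a concave boundary the series is correct to all orders. For scans over quadrants the relative error has exact order $u^{-3}$.}

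\section{Introduction}

A test for an epidemic change asks whether the mean of a sequence leaves its baseline on an unknown stretch and then returns. The question was raised by Levin and Kline \cite{LK} and was treated as a boundary crossing problem for a random field in \cite{S86,HS}. First order approximations for this and related scans are developed in \cite{S88,Yao,Pit,CL,SA,FLS}. In practice, critical values are often simulated \cite{WP}.

We recall the model. Let $S_j$ be the partial sums of $m$ independent normal observations with variance $1$. Under $\mathbf H_0$ they have a common mean, which we take to be $0$. Under $\mathbf H_1$ the mean is raised by $\mu>0$ on some interval $(i,j]$. Four statistics $Z_1,\dots,Z_4$ are considered in \cite{S86,Bai}, according to which parameters are known. We have $Z_1>\lambda$ when $S_j-S_i>g_1(j-i)$ for some $i<j$. For $r=2,3,4$, we have $Z_r>\lambda$ when $S_j-S_i-(j-i)S_m/m>g_r(j-i)$ for some $i<j$. Here
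\begin{equation}\label{gs}
g_1(l)=g_2(l)=\frac\lambda\mu+\frac{\mu l}2,\qquad
g_3(l)=\frac\lambda\mu+\frac{\mu l}2\Big(1-\frac lm\Big),\qquad
g_4(l)=\lambda\sqrt{l\Big(1-\frac lm\Big)}.
\end{equation}
In continuous time, with $Y([s,t])$ the increment of a Brownian bridge, one is led to
\begin{equation}\label{cross}
\PP\{Y([s,t])>u\,g(t-s)\text{ for some }0\le s<t\le1\}.
\end{equation}
Bai \cite{Bai} studied the leading term of \eqref{cross} as $u\to\infty$, through a theorem on Gaussian fields with trend whose variance is maximal along a line.

Tests are used at moderate levels, so one wants the following terms as well. In one parameter they can be obtained from first passage equations \cite{Fer}. For smooth fields they are given by the expected Euler characteristic of the excursion set \cite{TTA,AT}. Neither method applies to \eqref{cross}: there is no first point of crossing, and the excursion set has a fractal boundary. As far as we know, further terms have been found only for scalar data with straight boundaries, namely in Kuiper's formula \cite{Kui} and in the second order approximation of Hogan and Siegmund \cite{HS}.

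In this paper we give a general method. We regard the significant intervals as a partially ordered set and use its Euler characteristic in the sense of Rota \cite{Rota}. This quantity involves only chains of nested intervals, along which the field is Markov, so its mean is given by a linear equation. In continuous time the equation is a boundary problem for the square of a heat operator. We solve it by a series and find the order of the difference between this series and the $p$-value. The result covers curved boundaries, multivariate data, and scans over quadrants of a square.

Two earlier ideas are related to ours. Naiman and Wynn \cite{NW} use Euler characteristics of complexes to shorten inclusion--exclusion formulas. Dynkin \cite{Dyn} and Vanderbei \cite{Van} give probabilistic treatments of products of Markov generators. The boundary layer expansion that we use is a classical device.

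The main theorems are stated in Section \ref{s2} and applied to particular tests in Section \ref{s3}. Section \ref{s4} contains the proofs, and the Appendix contains an auxiliary lemma.

\section{Main results}\label{s2}

We begin with a finite index set. Let $\mathcal S$ be a finite partially ordered set with a greatest element. Let $X(A)$, $A\in\mathcal S$, be a random field such that, for $A<A'$, the law of $X(A')$ given $\mathcal F_A=\sigma\{X(B):B\le A\}$ depends only on $X(A)$. Sums of independent observations over a family of sets have this property.

Given rejection sets $R_A$, call $A$ \emph{significant} if $X(A)\in R_A$. The set $\mathcal E$ of significant elements has Euler characteristic
\[
\chi(\mathcal E)=\sum_{r\ge0}(-1)^r\,\#\{\text{chains }A_0<\dots<A_r\text{ in }\mathcal E\}.
\]
Let $Q(A)$ be the indicator that some $B\le A$ is significant, and define $\rho$ by $\sum_{B\le A}\rho(B)=Q(A)$.

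\begin{theorem}\label{T1}
Define $f_A$, from the greatest element downwards, by the linear equation
\begin{equation}\label{lin}
f_A(y)=1-\sum_{A'>A}\EE\{f_{A'}(X(A'))\II_{\{A'\in\mathcal E\}}\mid X(A)=y\}.
\end{equation}
Then
\[
\EE\chi(\mathcal E)=\EE\sum_{A\in\mathcal E}f_A(X(A)),\qquad
\PP\{\mathcal E\ne\emptyset\}=\EE\chi(\mathcal E)+\EE\sum_{A\notin\mathcal E}\rho(A)f_A(X(A)).
\]
\end{theorem}

With two parameters, $\rho$ takes only the values $0$ and $-1$ outside $\mathcal E$, and we shall see that the value $-1$ is rare. Equation \eqref{lin} then says that $f_A\II_{R_A^c}$ is annihilated, off the rejection set, by the product of two backward difference operators. Problem \eqref{bvp} below is the continuous form of this equation.

Let $W$ be $\mathbb R^k$-valued standard white noise on $T=[0,1]$ or $T=[0,1]^2$, and put $Y(A)=W(A)-|A|W(T)$. Let $\mathcal S$ be the family of intervals $[s,t]$ or of quadrants $[0,s]\times[0,t]$, respectively. Let $\RR\subset(0,1)\times\mathbb R^k$ be a nonempty open set whose closure does not meet $[0,1]\times\{0\}$. We study
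\[
p(u)=\PP\{(|A|,Y(A)/u)\in\RR\text{ for some }A\in\mathcal S\}.
\]
Let $J_*$ be the minimum of $|y|^2/(2t(1-t))$ over $(t,y)\in\overline\RR$, and let $\MM$ be the compact set where it is attained. We assume that, near $\MM$, the set $\RR$ is one side of a $C^\infty$ hypersurface. Let $\Sigma$ be a small neighbourhood of $\MM$ in this hypersurface.

Let $x(t,y)$ be the signed distance from $y$ to the section $\Sigma_t$, negative in $\RR$. On $\Sigma$ put
\[
n=\nabla_yx,\qquad \theta=\partial_tx-\frac{y\cdot n}{1-t},\qquad \nu=-\frac{y\cdot n}{t(1-t)}.
\]
Along $\MM$ the surface $\Sigma$ is tangent to the ellipsoid $|y|^2=2J_*t(1-t)$. Hence $x$ is smooth near $\MM$, and $2\theta=\nu=|y|/(t(1-t))$ on $\MM$. We may therefore assume that $\theta$ and $\nu$ are bounded away from $0$ on $\Sigma$.

With $\iota(t,y)=(1-t,-y)$, we consider three cases, each with two weights $a(t)$ and $b(t)$:
\begin{center}
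\begin{tabular}{llll}
(I)& intervals, $\iota\MM\cap\MM=\emptyset$ (for example one-sided tests),& $a=1$,& $b=1-t$;\\
(II)& intervals, $\iota\RR=\RR$ (symmetric two-sided or multivariate tests),& $a=1$,& $b=1/2$;\\
(III)& quadrants,& $a=t$,& $b=-\ln t$.
\end{tabular}
\end{center}

Throughout, $\ep=u^{-2}$ and $\varphi_s$ is the density of $\mathcal N(0,sI_k)$. The Brownian bridge multiplied by $\sqrt\ep$ has density and space-time generator
\[
q(t,y)=\varphi_{\ep t(1-t)}(y),\qquad \LL=\partial_t-\frac{y}{1-t}\cdot\nabla_y+\frac\ep2\Delta_y.
\]
Write points near $\Sigma$ as $y=\sigma+\ep zn$ with $\sigma\in\Sigma_t$, so that $z=x/\ep$. There is a unique formal series $F=e^{-2\theta z}\sum_{j\ge0}\ep^jP_j(t,\sigma,z)$, with $P_j$ polynomial in $z$, such that
\begin{equation}\label{bvp}
\LL(a\LL F)=0,\qquad F|_{z=0}=b,\qquad \partial_zF|_{z=0}=0 .
\end{equation}
Indeed, the leading part of $\ep\LL$ is $\theta\partial_z+\frac12\partial_z^2$. It acts on the polynomial factor as $\LL_0=\frac12\partial_z^2-\theta\partial_z$. The operator $\LL_0^2$ maps the polynomials onto themselves, and its kernel consists of the affine ones. So $P_0=b(1+2\theta z)$, and each later $P_j$ is determined by the preceding ones and is divisible by $z^2$.

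Define $\Psi_j$, $\CC_j$ and $\kappa_N$ by
\begin{gather*}
-\ep a\LL F=e^{-2\theta z}\sum_{j\ge0}\ep^j\Psi_j,\qquad \CC_j=\tfrac12(\nu\Psi_j-\partial_z\Psi_j)\big|_{z=0},\\
\kappa_N(u)=\sum_{j=0}^{N-1}u^{2-2j}\int_\Sigma\CC_j\,q\,d\sigma\,dt .
\end{gather*}
Here $d\sigma$ is surface measure on $\Sigma_t$. In particular $\CC_0=ab\nu\theta^2$.

For sharpness we shall use the following condition.
\begin{itemize}
\item[(K)] At every point of $\MM$ there are vectors $v,v'$, tangent to $\Sigma$ and with positive $t$-components, such that $\mathrm{Hess}\,x\,(v,v')>0$.
\end{itemize}
It holds for $\RR=\{|y|>1\}$ when $k\ge2$, and for $\RR=\{y>g(t)\}$ when $k=1$ and $g''>0$. The symbol $\asymp$ means that the ratio eventually stays between two positive constants.

\begin{theorem}\label{T2}
Let $N\ge4$ and $e_N(u)=1-p(u)/\kappa_N(u)$. The following hold as $u\to\infty$.

i) In cases (I) and (II), $e_N(u)=O(u^{-6})$. Under (K), $e_N(u)\asymp u^{-6}$.

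ii) In cases (I) and (II), suppose that $k=1$ and that near each point of $\MM$ the set $\RR$ is given by $y>g(t)$ or by $-y>g(t)$, with $g$ concave. Then $e_N(u)=O(u^{-2N})$.

iii) In case (III), $e_N(u)\asymp u^{-3}$.
\end{theorem}

\begin{remark}
Nothing is assumed about the shape of $\MM$ or the order of contact there. The choice of $\Sigma$ changes $\kappa_N$ by an exponentially small relative amount. The proof also shows that the series is asymptotically conservative: $p\le\kappa_N(1+O(u^{-2N}))$ in all cases. Regions with a corner on $\MM$, such as those produced by a hard limit on the window length, are not covered.
\end{remark}

\section{Applications}\label{s3}

Let $p_2(u)$ and $p_3(u)$ denote \eqref{cross} for $g(t)=d+ct$ and $g(t)=d+ct(1-t)$, where $c,d>0$. These are the continuous versions of $Z_2$ and $Z_3$ in \cite{Bai}.

\begin{proposition}\label{P1}
Both $p_2$ and $p_3$ are given to all orders by the series of case (I). In particular, for every $N$,
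\[
p_2(u)=\big(2(c+d)(c+2d)u^2+1+O(u^{-N})\big)e^{-2d(c+d)u^2}.
\]
If $c>4d$, then
\[
p_3(u)=2\sqrt{\frac c{c-4d}}\Big(c^2u^2-1+\frac{2d}{c-4d}+\frac{24d^2}{(c-4d)^2}+O(u^{-2})\Big)e^{-2cdu^2}.
\]
If $c=4d$, then $p_3(u)\sim2^{17/4}\pi^{-1/2}\Gamma(1/4)(du)^{5/2}e^{-8d^2u^2}$.
\end{proposition}

The two terms for $p_2$ are those of \cite{HS}; the proposition shows that all later terms vanish. The leading constants differ from those printed in \cite[Proposition 1 ii), iii)]{Bai}. They agree with Theorem 1 of that paper when the local correlation coefficient is taken to be $1/(2t(1-t))$ at the optimal length $t$, in place of $2$.

The next statistic is used to test for an epidemic change in multivariate and functional data \cite{AK}. For $k=1$ the formula reduces to the first term of Kuiper's series.

\begin{proposition}\label{P2}
For a $k$-dimensional Brownian bridge,
\[
\PP\Big\{\sup_{s<t}|Y([s,t])|>u\Big\}=\frac{2^{\frac{k+5}2}\sqrt\pi}{\Gamma(k/2)}u^{k+1}e^{-2u^2}
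\Big(1-\frac{5k-3}{8u^2}+\frac{3(k-1)(5k-11)}{128u^4}+O(u^{-6})\Big).
\]
\end{proposition}

The pinned Brownian sheet arises in testing for a change on a quadrant, and in the bivariate Kolmogorov--Smirnov test. The leading term below is due to Hogan and Siegmund \cite{HS}. The remainder shows that there is no expansion in even powers of $u$.

\begin{proposition}\label{P3}
For $k=1$,
\[
\PP\Big\{\sup_{s,t}Y([0,s]\times[0,t])>u\Big\}=\Big(4u^2\ln2+\frac32-\ln2-r(u)\Big)e^{-2u^2},\qquad r(u)\asymp\frac1u .
\]
\end{proposition}

Finally we return to finite samples. Given $g$, put $K_{-1}=K_0=0$. For $l\ge1$ put $K_l(y)=1$ if $y>g(l)$, and otherwise
\begin{equation}\label{rec}
K_l(y)=\EE\{2K_{l-1}(S_{l-1})-K_{l-2}(S_{l-2})\mid S_l=y\}.
\end{equation}

\begin{proposition}\label{P4}
Take $g=g_r$ from \eqref{gs}. Let $\kappa=\EE K_m(S_m)$ if $r=1$, and $\kappa=K_m(0)$ if $r=2,3,4$. Then, for all $m\ge2$ and $\lambda>0$,
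\[
\frac\kappa{1+\kappa}\le\PP\{Z_r>\lambda\}\le\kappa .
\]
\end{proposition}

For $Z_4$ a discrete statement is needed, since its untrimmed Brownian version is infinite by the law of the iterated logarithm.

\section{Proofs}\label{s4}

\noindent\textbf{Proof of Theorem \ref{T1}.}
Let $\phi_A=1-\chi(\{A'\in\mathcal E:A'>A\})$. Sorting chains by their least element gives
\[
\chi(\mathcal E)=\sum_{A\in\mathcal E}\phi_A,\qquad \phi_A=1-\sum_{A'>A,\,A'\in\mathcal E}\phi_{A'}.
\]
By downward induction $\EE\{\phi_A\mid\mathcal F_A\}=f_A(X(A))$, which proves the first formula. Since $Q=1$ on $\mathcal E$ and $\rho(B)$ is $\mathcal F_B$-measurable, \eqref{lin} gives
\[
\EE\chi(\mathcal E)=\sum_B\EE\Big\{\rho(B)\sum_{A\ge B,\,A\in\mathcal E}f_A(X(A))\Big\}
=\sum_B\EE\big\{\rho(B)\big(1-f_B(X(B))\II_{\{B\notin\mathcal E\}}\big)\big\}.
\]
Finally, $\sum_B\rho(B)=\II_{\{\mathcal E\neq\emptyset\}}$. \hfill$\Box$

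\medskip
\noindent\textbf{Proof of Theorem \ref{T2}.}
In this proof $c$ and $C$ are positive constants whose values may change. Put $X=\sqrt\ep\,Y$. We call $\XX(A)=(|A|,X(A))$ the \emph{state} of $A$, and write $f(A)$ for $f(\XX(A))$.

Let $\mathcal I=\int_\Sigma q$. Then $\kappa_N\asymp\mathcal I/\ep$ and $\ep\ln\mathcal I\to-J_*$. A quantity is \emph{negligible} if it is $O(e^{-c/\ep}\mathcal I)$. Put $\zeta=\ep$ for intervals and $\zeta=\sqrt\ep$ for quadrants.

\smallskip
\noindent\textbf{Step 1: Localization.}
Take a smooth cut-off $\omega$, equal to $1$ near $\MM$ and supported in a tubular neighbourhood of $\Sigma$, and replace $x$ by $\omega x+1-\omega$. Now $x$ is defined everywhere and has bounded derivatives. Also $\{x<0\}\subset\RR$ and $\{x\le0\}\subset\overline\RR$. We call $A$ significant if $x(A)<0$. Such sets have measure at least $c$.

Among fields having a state in $\overline\RR$, the Cameron--Martin energy has minimum $J_*$. It is attained exactly by the fields
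\begin{equation}\label{opt}
A\mapsto y\Big(\frac{|A\cap A_*|}t-\frac{|A\setminus A_*|}{1-t}\Big),\qquad (t,y)\in\MM,\quad A_*\in\mathcal S,\quad |A_*|=t .
\end{equation}
For small $\eta>0$, let $\Omega$ be the event that either no state lies in $\overline\RR$, or $X$ is uniformly within $\eta$ of a field \eqref{opt}. By the large deviation principle for Gaussian measures, $\PP\{\Omega^c\}$ is negligible.

The states of \eqref{opt} lie in the parallelogram with vertices $(0,0)$, $(t,y)$, $(1,0)$ and $\iota(t,y)$. The ellipsoid is strictly convex, so a state can lie in $\overline\RR$ only for $A=A_*$ or, in case (II), for $A=A_*^c$. Let $\mathcal G$ be the union of the segments joining $\MM$ to $(1,0)$. On $\Omega$ we therefore have the following, where ``close'' means within a distance that tends to $0$ with $\eta$.
\begin{itemize}
\item Every set with state in $\overline\RR$ is close to $A_*$, or in case (II) to $A_*^c$, and its state is close to $\MM$.
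\item Every set containing such a set has its state close to $\mathcal G$.
\end{itemize}

Let $A_t=[0,t]$ or $[0,t]\times[0,1]$, and write $\XX_t=(t,X_t)=\XX(A_t)$. In the filtration generated by $X$ inside $A_t$, this is a Markov process with generator $\LL$. Define
\[
\tau=\inf\{t:A_t\text{ contains a significant set}\}.
\]
Significance is an open condition, so either $\tau<1$ or $\tau=\infty$.

In case (II), fix $t_1<t_2<1$ with $\overline\Sigma\subset\{t<t_1\}$. Redefine $b$ as a smooth nonincreasing function equal to $\frac12$ on $[0,t_1]$ and to $0$ on $[t_2,1]$. We claim that in all cases
\begin{equation}\label{pb}
p(u)=-\EE\{a(\tau)b'(\tau);\tau<1\}+\text{negligible}.
\end{equation}
In cases (I) and (III) this holds because $ab'=-1$.

In case (II), close $[0,1]$ into a circle. The law of $X$ is invariant under rotations. Since $\iota\RR=\RR$, so are $\Omega$ and the event defining $p(u)$. When both events occur, the arcs with state in $\RR$ form two clusters, close to $A_*$ and to $A_*^c$. Let $e$ and $e'$ be the infima of the right endpoints in the two clusters. If an arc of one cluster ends in or close to $[t_1,t_2]$, then that cluster consists of intervals, and every arc of the other has $0$ in its interior. Hence $b'(\tau)=b'(e)+b'(e')$. The average of this over all rotations is $2\int_0^1b'=-1$, which proves \eqref{pb}.

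\smallskip
\noindent\textbf{Step 2: A test function.}
Let $F_N$ be the series $F$ truncated after $j=N+1$. Let $\omega_0$ be a cut-off equal to $1$ near $\MM$ and supported inside $\{\omega=1\}$. Let $\omega_1$ be a cut-off equal to $1$ near $\mathcal G$, whose support meets $\{x\le0\}$ only in the interior of $\{\omega_0=1\}$. We choose $\eta$ after these functions. Put
\[
H=\omega_1(b-\omega_0F_N)\II_{\{x>0\}},\qquad \psi=-a\LL(\omega_0F_N).
\]
By \eqref{bvp}, $H$ has Lipschitz first derivatives. Near $\mathcal G$ we have $a\LL H=ab'+\psi$ on $\{x>0\}$, and $\LL\psi=O(\ep^N)$ on $\{x\ge0\}$. On all of $\{x\ge0\}$ the functions $\psi$, $\LL\psi$ and $\LL H$ are $O(\ep^{-2})$; near $t=1$ this uses $b=O(1-t)$.

Since $1-(1+2\theta z)e^{-2\theta z}$ is comparable to $\min(1,z^2)$, for small $\ep$ and $x\geq0$ we have
\begin{equation}\label{Hb}
0\le H\le Cb\min(1,x^2/\ep^2),\qquad H\ge c\min(1,x^2/\ep^2)\ \text{ near }\MM .
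\end{equation}

By Dynkin's formula,
\[
\EE\{\psi(\XX_\tau);\tau<1\}=-\EE\int_0^1\II_{\{t\ge\tau\}}\LL\psi(\XX_t)\,dt .
\]
By Step 1, the times with $x(\XX_t)\ge0$ contribute $O(\ep^Np(u))$ plus a negligible amount. If $x(\XX_t)<0$, then $t\ge\tau$ automatically. So these times contribute
\begin{equation}\label{green}
-\int_{\{x<0\}}q\,\LL\psi=\int_\Sigma\Big(\Big(\frac\nu2-\theta\Big)\psi-\frac12\partial_z\psi\Big)q\,d\sigma\,dt=\kappa_N+O(\ep^{N-1}\mathcal I).
\end{equation}
Here we used Green's formula, $\LL^*q=0$, and $\partial_zq=\nu q$ on $\Sigma$. Thus
\begin{equation}\label{psi}
\EE\{\psi(\XX_\tau);\tau<1\}=\kappa_N+O(\ep^{N-1}\mathcal I+\ep^Np(u)).
\end{equation}

We also need the fact that almost surely $\XX_\tau\notin\Sigma\cap\operatorname{supp}\omega_0$. Suppose that $\XX_\tau$ lies in this set. For intervals,
\[
x([s,\tau])=-n\cdot X_s+O(s+|X_s|^2).
\]
The law of the iterated logarithm at $0$ holds simultaneously in all directions, so this is negative for some $s$. Then $[s,t]$ is significant for some $t<\tau$, a contradiction.

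For quadrants, the strong Markov property gives $\tau=\tau_0$, where $\tau_0=\inf\{t:x(\XX_t)<0\}$. The field $X([0,t]\times[0,s])-sX_t$ is independent of $(X_t)$. The law of the iterated logarithm as $s\uparrow1$ therefore gives a significant set $[0,\tau_0]\times[0,s]$. So $\tau<\tau_0$, again a contradiction.

\smallskip
\noindent\textbf{Step 3: The error is a sum over corners.}
Let $\delta\to0$ along powers of $2$, with $\ep$ fixed. For integers $i,j\ge0$ consider the grid sets
\[
A_{ij}=[i\delta,1-j\delta]\qquad\text{or}\qquad A_{ij}=[0,e^{-i\delta}]\times[0,e^{-j\delta}].
\]
Their measure $v_l$ depends only on $l=i+j$. Let $Q_{ij}$ indicate that $A_{ij}$ contains a significant grid set, and put
\[
\rho_{ij}=Q_{ij}-Q_{i+1,j}-Q_{i,j+1}+Q_{i+1,j+1}.
\]
If $A_{ij}$ is not significant, then $Q_{ij}=\max(Q_{i+1,j},Q_{i,j+1})$. In that case $\rho_{ij}=0$, unless $Q_{i+1,j}=Q_{i,j+1}=1$ and $Q_{i+1,j+1}=0$. Then $\rho_{ij}=-1$, and we call $A_{ij}$ a \emph{corner}.

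Let $\tau'$ be the least $v_l$ for which $A_{v_l}$ contains a significant grid set, and let $\tau''$ be the next larger grid value. For grid sets $A'\subset A$, the joint law of $Q(A')$ and $X(A)$ depends only on $|A'|$ and $|A|$. This follows by a translation or an area-preserving dilation. Hence
\[
\EE\{\rho_{ij}H(A_{ij})\}=\EE\big\{(\II_{\{\tau'=v_l\}}-\II_{\{\tau'=v_{l+1}\}})H(\XX_{v_l})\big\}.
\]
Divide by $(l+1)\delta$ and sum over $i$ and $j$. The function $H$ vanishes on significant sets and at $t=1$. With $h(A_{ij})=H(A_{ij})/((l+1)\delta)$ we get
\[
\EE\sum_{\text{corners}}h(A)=\frac1\delta\EE\{H(\XX_{\tau''})-H(\XX_{\tau'});\tau'<1\}
=\frac1\delta\EE\Big\{\int_{\tau'}^{\tau''}\LL H(\XX_t)\,dt;\tau'<1\Big\}.
\]
Dynkin's formula applies to $H$ by mollification.

Now $\tau'\downarrow\tau$ and $(\tau''-\tau')/\delta\to a(\tau)$. By Step 2, $\LL H$ is bounded and almost surely continuous at $\XX_\tau$. So the last display converges to
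\[
\mathcal T:=\EE\{a(\tau)\LL H(\XX_\tau);\tau<1\}\ge0 .
\]
By \eqref{pb} and \eqref{psi}, $\mathcal T=\kappa_N-p+O(\ep^{N-1}\mathcal I+\ep^Np)$. In particular $p=O(\mathcal I/\ep)$, and so
\begin{equation}\label{key}
\kappa_N(u)-p(u)=\mathcal T+O(\ep^{N-1}\mathcal I),\qquad \mathcal T=\lim_{\delta\to0}\EE\sum_{\text{corners}}h(A).
\end{equation}
By \eqref{Hb}, $0\le h(A)\le C\min(1,x(A)^2/\ep^2)$. It remains to compare $\mathcal T$ with $\zeta^3\mathcal I/\ep$.

\smallskip
\noindent\textbf{Step 4: The structure of a corner, and the proof of ii).}
A corner $A=A_{ij}$ contains significant sets $I=A_{i'j}$ and $I'=A_{ij'}$ with $i'>i$ and $j'>j$. Suppose that they overlap. Their intersection $O=A_{i'j'}$ is not significant, so
\begin{equation}\label{xi}
0\le x(A),\,x(O)<\xi:=x(A)-x(I)-x(I')+x(O).
\end{equation}
Put $D=I\setminus O$, $D'=I'\setminus O$ and $D''=A\setminus(I\cup I')$, and let $\alpha=|D|$, $\beta=|D'|$. For intervals $D''$ is empty, and for quadrants $|D''|\le C\alpha\beta$. States are additive, so Taylor's formula gives
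\begin{equation}\label{xib}
\xi\le C|\XX(D)|\,|\XX(D')|+C|\XX(D'')| .
\end{equation}

First choose $I$ and $I'$ as small as possible. They are then consecutive members of the antichain of minimal significant grid sets. Hence, summing over all corners, $\sum\alpha\le C$ and $\sum\beta\le C$, and at most $C$ corners have non-overlapping $I$ and $I'$.

Let $K=1+\sup|Y(B)|/|B|^{1/4}$, the supremum being over all intervals or axis-parallel rectangles $B$. This variable has all moments. By \eqref{xi} and \eqref{xib},
\[
\sum_{\text{corners}}h(A)\le C+C\ep^{-2}K^4\sum\sqrt{\alpha\beta}\le C\ep^{-2}K^4 .
\]
By H\"older's inequality with a large exponent on $K^4$, the contribution of $\Omega^c$ to $\mathcal T$ is negligible.

On $\Omega$, call a corner \emph{local} if the states of $A,I,I',O$ are all close to one point of $\MM$, for every choice of $I$ and $I'$. By Step 1, a corner can fail to be local only in case (II), when it contains sets from both clusters. Then $|A|>t_2$ and $h(A)=0$. So only local corners matter.

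Under the assumption of ii), a local corner with $|O|=t$ would have
\[
\xi=g(t+\alpha+\beta)-g(t+\alpha)-g(t+\beta)+g(t)\le0,
\]
contrary to \eqref{xi}. So $\mathcal T$ is negligible, and ii) follows from \eqref{key}.

\smallskip
\noindent\textbf{Step 5: The bound $\mathcal T\le C\zeta^3\mathcal I/\ep$.}
Now choose $I$ to minimize $x$ among the sets $A_{i'j}$ with $i'\ge i$, and choose $I'$ likewise. Fix four grid sets $A,I,I',O$. We bound the expectation of $h(A)$ on the event that they form a local corner in this way.

Write $\XX(O)=(t,y)$ and
\[
X(D)=-\frac{\alpha y}{1-t}+\sqrt{\ep\alpha}\,G .
\]
Define $G'$ and $G''$ similarly from $D'$ and $D''$, omitting $G''$ for intervals. Since $|A|\le1-c$, the density of $(G,G',G'')$ given $y$ is at most $Ce^{-\Theta/2}$, where $\Theta=1+|G|^2+|G'|^2+|G''|^2$.

Because $\theta>0$, we have $0>x(I)-x(O)\ge c\alpha-\sqrt{\ep\alpha}\,|G|$, and similarly for $I'$. Together with \eqref{xib} this gives
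\begin{equation}\label{sizes}
\begin{gathered}
\alpha+\beta\le C\ep\Theta,\qquad |\XX(D)|\le C\sqrt{\ep\alpha\Theta},\qquad |\XX(D')|\le C\sqrt{\ep\beta\Theta},\\
\xi\le C\zeta\sqrt{\alpha\beta}\,\Theta,\qquad \xi\le C\sqrt\alpha\,\ep\Theta .
\end{gathered}
\end{equation}

Consider three paths of sets starting from $I$, each obtained by moving one index.
\begin{enumerate}
\item Decrease the first index, towards $A$. At grid sets on this path, $x\ge x(I)$.
\item Increase the first index. At grid sets on this path, again $x\ge x(I)$.
\item Increase the second index, towards $O$. At grid sets other than $I$, $x\ge0$.
\end{enumerate}
There are three analogous paths from $I'$.

Condition on the values of $X$ on the cells $O,D,D',D''$. Inside each cell, $X$ is the uniform spread of its total plus a centred pinned noise, and these noises are independent. In a rectangular cell, the two coordinate marginals of the pinned noise are uncorrelated, hence independent, Brownian bridges.

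We follow each path for at most a third of the side that it is crossing. Then the six paths use distinct outer thirds of these bridges. The two outer thirds of a Brownian bridge, each read from its own end, have density at most $3^{k/2}$ with respect to two independent Brownian motions. So, at the cost of a constant factor, we may treat the six paths as independent, with increments $r\mathbf s+\sqrt\ep B(r)$. Here $r$ is the measure added or removed, $B$ is a standard Brownian motion, and the slope $\mathbf s$ is fixed by the conditioning.

By Taylor's formula, the increment of $x/\sqrt\ep$ along a path is at most
\[
n\cdot B(r)+\Lambda(r+|B(r)|^2),
\]
where $n$ is a unit vector. By \eqref{sizes} we may take $\Lambda=C\sqrt{\Theta/\alpha}$ for the two paths across $D$, $\Lambda=C\sqrt{\Theta/\beta}$ for the two across $D'$, and $\Lambda=C/\sqrt\ep$ for the two of type 2. For large $C$, the range $r\le\Lambda^{-2}$ stays within the allowed third.

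We apply Lemma \ref{L1} from the Appendix. For types 1 and 2 take $w=0$, and for type 3 take $w=|x(I)|/\sqrt\ep$ or $w=|x(I')|/\sqrt\ep$. The conditional probability of the six constraints is then at most
\begin{equation}\label{six}
C\Theta^C\,\frac{\delta^3}{\ep\alpha\beta}\Big(1+\frac{x(I)^2}{\ep\delta}\Big)^{-1}\Big(1+\frac{x(I')^2}{\ep\delta}\Big)^{-1}.
\end{equation}
If $\Lambda^2\delta>1$ for some path, we bound its probability by $1$. This preserves \eqref{six}. For example, for the third path from $I$ we then have $x(I)^2\le C|\XX(D)|^2\le C\ep\delta\Theta^2$.

Let $\sigma$ be the projection of $y$ on $\Sigma_t$. By \eqref{xi} and \eqref{sizes},
\[
h(A)\le C\Theta^4\,\frac{\zeta^2\alpha\beta}{\ep^2}\Big(1+\frac{x(O)^2}{\zeta^2\alpha\beta}\Big)^{-1},\qquad q(t,y)\le q(t,\sigma)e^{C\sqrt\alpha\,\Theta}.
\]
Since $\alpha$ is small with $\eta$, and $\alpha+\beta\le C\ep\Theta$,
\[
\Theta^Ce^{C\sqrt\alpha\,\Theta-\Theta/2}\le Ce^{-\Theta/8-c(\alpha+\beta)/\ep}.
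\]

Now integrate. As $G$ moves in the direction of the normal at $\sigma$, the value $x(I)$ increases at rate at least $\sqrt{\ep\alpha}/2$ in the local region. So the integral over $G$ gives a factor $C\sqrt{\delta/\alpha}$. Likewise the integral over $G'$ gives $C\sqrt{\delta/\beta}$, and the integral over $x(O)$ gives $C\zeta\sqrt{\alpha\beta}$. All powers of $\alpha$ and $\beta$ cancel, and the fixed quadruple contributes at most
\[
C\zeta^3\ep^{-3}\delta^4e^{-c(\alpha+\beta)/\ep}\int_{\Sigma_t}q\,d\sigma .
\]
Summing over $i'-i$ and $j'-j$ gives a factor $C\ep^2/\delta^2$. There are at most $C/\delta$ sets $O$ for each value of $t$, and these values have spacing comparable to $\delta$. Letting $\delta\to0$ gives $\mathcal T\le C\zeta^3\mathcal I/\ep$. By \eqref{key}, the upper bounds in i) and iii) follow.

\smallskip
\noindent\textbf{Step 6: The bound $\mathcal T\ge c\zeta^3\mathcal I/\ep$, under (K) or in case (III).}
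Take $(t,\sigma)\in\Sigma$ and $A^0\in\mathcal S$ of measure $t$, whose two free sides are bounded away from the boundary of $T$. Let $A(r,s)$ be obtained by moving these sides outwards, so that the two moves separately change the measure by $\ep r$ and $\ep s$.

Condition on $X(A^0)=\sigma+\ep\ell n$, where $|\ell|\le1$. We realize all values of $\ell$ together, by adding the conditional mean to one residual field. Write
\[
\mathsf x(r,s):=x(A(r,s))/\ep=\ell+U_\ep(r)+V_\ep(s)+\zeta\,\Xi_\ep(r,s),
\]
where $U_\ep(0)=V_\ep(0)=0$ and $\Xi_\ep$ vanishes on the axes.

Consider any sequence along which $\ep\to0$ and $(t,\sigma)$ tends to a point of $\MM$. By Brownian scaling, Taylor's formula and Skorokhod's representation, we may assume that $\partial_\ell\mathsf x\to1$ and $(U_\ep,V_\ep,\Xi_\ep)\to(U,V,\Xi)$ almost surely. The convergence is locally uniform in $(r,s)$ and uniform in $\ell$. The limits are as follows.
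\begin{itemize}
\item $U$ and $V$ are independent two-sided Brownian motions with means $\theta|r|$ and $\theta|s|$.
\item For quadrants, $\Xi$ is $t^{-1/2}$ times a Brownian sheet independent of $U$ and $V$.
\item For intervals, $\Xi(r,s)=\mathrm{Hess}\,x\,(\mathbf U(r),\mathbf V(s))$. Here $\mathbf U$ and $\mathbf V$ are the rescaled space-time increments at the two ends, so that $U=dx(\mathbf U)$ and $V=dx(\mathbf V)$. Their spatial components orthogonal to $n$ are Brownian motions independent of $U$ and $V$.
\end{itemize}

For $r,s\le1$, the conditional mean of the state is within $O(\ep)$ of the segment from $(0,0)$ to $(t,\sigma)$, which meets $\Sigma$ transversally. At this mean, $x/\ep\ge c(|r|+|s|)-C$. By the Dudley and Borell inequalities on dyadic scales, the residual divided by $\ep$ is at most $O_{\PP}(1)(1+|r|+|s|)^{3/4}$. Passing to a subsequence in the representation, we may thus assume that the significant points with $r,s\le1$ stay in an almost surely bounded set.

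With positive probability the following holds. The process $U$ has an excursion above its running minimum on some $[r_0,r_1]\subset(0,1)$, the process $V$ has one on some $[s_0,s_1]\subset(0,1)$, and $|U(r_0)+V(s_0)|<1$. Almost surely, the minimum of $U$ over $(-\infty,r_1]$ is then attained only at $r_0$ and $r_1$, and $U$ takes smaller values immediately after $r_1$. The same holds for $V$.

Let $\xi_0$ be the mixed difference of $\Xi$ over $[r_0,r_1]\times[s_0,s_1]$. Given $U$ and $V$, we have $\xi_0>0$ with positive probability. For quadrants this is clear. For intervals it follows from (K), since $\mathbf U(r_1)-\mathbf U(r_0)$ and $\mathbf V(s_1)-\mathbf V(s_0)$ are tangent to $\Sigma$. We work on this event and put $\lambda=\zeta\xi_0/10$.

Let $M(\ell)$ be the minimum of $\mathsf x$ over a small fixed square around $(r_0,s_0)$. It is attained at a point $(r',s')\to(r_0,s_0)$. The function $M$ is eventually $2$-Lipschitz and tends to $\ell+U(r_0)+V(s_0)$. So $2\lambda\le M\le3\lambda$ on a set of $\ell$ of measure at least $\lambda/2$. Take such an $\ell$.

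Let $r^-$ and $r^+$ be the first $r>r'$ at which $\mathsf x(r,s')$ equals $M-\lambda$ and $M-4\lambda$, respectively. Define $s^\pm$ in the same way. Then $r^\pm\to r_1$ and $s^\pm\to s_1$, and the points $(r^+,s')$ and $(r',s^+)$ are significant. Moreover
\[
\mathsf x(r,s)=\mathsf x(r,s')+\mathsf x(r',s)-M+\zeta\,\Xi'(r,s),
\]
where $\Xi'$ is the mixed difference of $\Xi_\ep$ between $(r',s')$ and $(r,s)$.

By uniform convergence, significant points below $(r^-,s^-)$ could accumulate only at the four points $(r_i,s_j)$. We rule out each of them.
\begin{itemize}
\item Near $(r_0,s_0)$ we have $\mathsf x\ge M>0$.
\item At such points tending to $(r_1,s_0)$ or $(r_0,s_1)$, we have $\mathsf x\ge M-\lambda+o(\zeta)>0$.
\item At points tending to $(r_1,s_1)$, even if they lie only below $(r^+,s^+)$, we have $\mathsf x\ge M-8\lambda+10\lambda+o(\zeta)>3\lambda$.
\end{itemize}
Thus, for small $\ep$, the set $A(r^-,s^-)$ contains no significant set, the other three vertices of $[r^-,r^+]\times[s^-,s^+]$ do, and $\mathsf x>3\lambda$ on this rectangle. For small $\delta$, the sum of $\rho_{ij}$ over a slightly larger grid rectangle is therefore $-1$. So that rectangle contains a corner, and $h\ge c\lambda^2$ there by \eqref{Hb}.

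Let $h_\delta(A^0)$ be the sum of $h$ over the corners $A(r,s)$ with $0\le r,s\le1$. By Fatou's lemma,
\[
\liminf\ \zeta^{-3}\int_{-1}^1\EE\Big\{\liminf_{\delta\to0}h_\delta(A^0)\ \Big|\ X(A^0)=\sigma+\ep\ell n\Big\}d\ell>0 .
\]
The original sequence was arbitrary. Hence the integral is at least $c\zeta^3$ for all small $\ep$, all $(t,\sigma)$ near $\MM$ and all $A^0$ as above.

The law of $X(A^0)$ dominates $c\,\ep\,q(t,\sigma)\,d\sigma\,d\ell$ on $|\ell|\le1$. Integrate over the two parameters of $A^0$. Each corner is counted for a set of parameters of area at most $C\ep^2$. This gives $\mathcal T\ge c\zeta^3\mathcal I/\ep$, and \eqref{key} completes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{P1}.}
We first compute $\CC_1$ for $\RR=\{y>g(t)\}$ and general weights. Put $w=ab$. Here $x=g(t)-y$, $\theta=g'+g/(1-t)$ and $\nu=g/(t(1-t))$. On the polynomial factor, $\ep\LL$ acts exactly as $\LL_0+\ep\LL_1$, where
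\[
\LL_1=\partial_t-\frac z{1-t}\partial_z-2g''z .
\]
We find $\Psi_0=2w\theta^2$ and $\LL_1P_0=b'(1+2\theta z)-4b\theta g''z^2$. The equation $\LL_0\Psi_1+\LL_1\Psi_0=0$ gives
\[
\partial_z\Psi_1=2\theta\Big(w'+\frac{2w}{1-t}\Big)+2wg''-4w\theta g''z .
\]
Since $\Psi_1=-a(\LL_0P_1+\LL_1P_0)$ and $\partial_zP_1(0)=0$, we have $\int_0^\infty e^{-2\theta z}(\Psi_1+a\LL_1P_0)\,dz=0$. This determines $\Psi_1(0)$, and we obtain
\begin{equation}\label{C1}
\CC_1=\nu\Big(-ab'-\frac{w'}2-\frac w{1-t}+\frac{wg''}\theta\Big)-\theta\Big(w'+\frac{2w}{1-t}\Big)-wg''.
\end{equation}

Both boundaries in the proposition are concave, so Theorem \ref{T2} ii) applies in case (I).

For $p_2$ put $\bar d=c+d$, so that $\theta=\bar d/(1-t)$. The first term $F=e^{-2\theta z}P_0$ solves \eqref{bvp} exactly, with $\Psi_1=1+2\theta z$. Hence $\CC_1=\nu/2-\theta$, and $\CC_j=0$ for $j\ge2$. Substitute $r=t/(1-t)$. Up to a negligible term,
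\[
\kappa_N=\int_0^\infty\Big[\frac{\bar d^{\,2}}\ep(1+r)\Big(\frac dr+\bar d\Big)+\frac12\Big(\frac dr-\bar d\Big)\Big]\varphi_{\ep r}(d+\bar dr)\,dr .
\]
The integrals of $r^{-1}$, $1$ and $r$ against $\varphi_{\ep r}(d+\bar dr)$ are $e^{-2d\bar d/\ep}$ times $1/d$, $1/\bar d$ and $d/\bar d^{\,2}+\ep/\bar d^{\,3}$. The formula for $p_2$ follows.

For $p_3$ with $c>4d$, put $v=t(1-t)$ and $s=(cv-d)/\sqrt v$. Then $g^2/(2v)=2cd+s^2/2$, and
\[
v=\frac dc+\frac{\sqrt{cd}}{c^2}s+\frac{s^2}{2c^2}+O(s^3).
\]
Combining the points $t$ and $1-t$ gives, with $s$ ranging over a neighbourhood of $0$,
\[
\int_\Sigma\CC_0q=2e^{-2cd/\ep}\int\frac{c^2(1-4v)+4cd+s^2}{\sqrt{1-4v}}\,\varphi_\ep(s)\,ds .
\]
By Taylor's formula this equals
\[
\frac{2e^{-2cd/\ep}}{\sqrt{1-4d/c}}\Big(c^2+\ep\Big(\frac{2d}{c-4d}+\frac{24d^2}{(c-4d)^2}\Big)+O(\ep^2)\Big).
\]
On $\MM$, \eqref{C1} gives $\CC_1=-2c(1-t)$. Hence $\int_\Sigma\CC_1q=-2e^{-2cd/\ep}(1-4d/c)^{-1/2}(1+O(\ep))$, which proves the second formula.

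For $c=4d$ we have $\CC_0(\frac12)=64d^3$ and $g^2/(2v)-8d^2\sim32d^2(t-\frac12)^4$. Laplace's method gives the last claim. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{P2}.}
This is case (II) with $\RR=\{|y|>1\}$, and \eqref{bvp} can be solved exactly. Put $s=\ep(1-t)$ and $L=\partial_s-\frac12\Delta$. Then $\varphi_s\LL F=-\ep L(\varphi_sF)$. Take the Laplace transform in $s$ at $\gamma^2/2$. Let $\mathbb B$ be the unit ball, and let
\[
\phi(y)=\Gamma(k/2)\,(\gamma|y|/2)^{1-k/2}I_{k/2-1}(\gamma|y|)
\]
be the radial solution of $\Delta\phi=\gamma^2\phi$ with $\phi(0)=1$.

For the transform of $\varphi_sF$ we take the combination of $\phi$ and $\partial_\gamma\phi$ that has the same value and normal derivative on $\partial\mathbb B$ as the transform of $\varphi_s/2$. By Green's formula, the determinant of this system is a nonzero multiple of $\int_{\mathbb B}\phi^2$, and $L(\varphi_sF)$ has transform $\phi/(2\int_{\mathbb B}\phi^2)$.

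Put $\varsigma=(k-1)(k-3)/4$. The asymptotic series of the Bessel function gives, uniformly as $|\gamma|\to\infty$ in $|\arg\gamma|\le\pi/3$,
\[
\frac1{\int_{\mathbb B}\phi^2}=\frac{8\pi(\gamma/2)^ke^{-2\gamma}}{\pi^{k/2}\Gamma(k/2)}\Big(1+\frac\varsigma\gamma+\frac{\varsigma(\varsigma+2)}{2\gamma^2}+O(|\gamma|^{-3})\Big).
\]
In the same way, the transform of $\varphi_sF$ is $e^{-\gamma(1+x)}$ times an asymptotic series in $\gamma$. Invert along the rays leaving the saddle point at angles $\pm\pi/3$. This shows that $F$ has a termwise differentiable expansion of the form used in \eqref{bvp}, which by uniqueness is the formal series.

It follows that $\kappa_N$ agrees, to relative order $\ep^N$, with the boundary integral in \eqref{green} for this $F$. The same saddle point bounds show that values of $t$ away from $\frac12$ contribute negligibly, so we may integrate over $0<t<1$. The integral is then a convolution in time. Green's formula and $\phi(0)=1$ evaluate it as
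\[
\frac\ep2(2\pi\ep)^{k/2}\,\frac1{2\pi i}\int\frac{e^{\ep\gamma^2/2}\,\gamma\,d\gamma}{\int_{\mathbb B}\phi^2}.
\]
Finally, use
\[
\frac1{2\pi i}\int\gamma^je^{\ep\gamma^2/2-2\gamma}d\gamma=\frac{e^{-2/\ep}}{\sqrt{2\pi\ep}}\Big(\frac2\ep\Big)^j\Big(1-\binom j2\frac\ep4+3\binom j4\frac{\ep^2}{16}+O(\ep^3)\Big)
\]
with $j=k+1,k,k-1$, and apply Theorem \ref{T2} i). \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{P3}.}
This is case (III) with $g=1$ and $w=-t\ln t$. Substituting $2t-1=s/\sqrt{1+s^2}$ gives
\[
q\,dt=\frac{e^{-2/\ep}\varphi_{\ep/4}(s)}{2(1+s^2)}\,ds,\qquad \frac{\CC_0}{1+s^2}=\frac{4w}{(1-t)^2}.
\]
The last function has constant term $8\ln2$, and its coefficient of $s^2$ is $40\ln2-20$. By \eqref{C1}, $\CC_1(\frac12)=8-12\ln2$. Hence
\[
\kappa_N=\tfrac12e^{-2/\ep}\big(8\ep^{-1}\ln2+(10\ln2-5)+(8-12\ln2)+O(\ep)\big),
\]
and Theorem \ref{T2} iii) gives the result. \hfill$\Box$

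\medskip
\noindent\textbf{Proof of Proposition \ref{P4}.}
For $r\ge2$ the statistic is independent of $S_m$, so we condition on $S_m=0$. In all cases, call the open real interval $(i,j)$ significant if $S_j-S_i>g(j-i)$.

Let $\chi_{ij}$ be the Euler characteristic of the significant subintervals of $(i,j)$. It equals $1$ if $(i,j)$ is significant. Otherwise every chain lies in $(i+1,j)$ or in $(i,j-1)$, so
\[
\chi_{ij}=\chi_{i+1,j}+\chi_{i,j-1}-\chi_{i+1,j-1}.
\]
Comparing with \eqref{rec}, we see that $\kappa=\EE\chi_{0m}$.

Let $O_{ij}$ be the union of the significant subintervals of $(i,j)$. Since $g$ is concave, two overlapping significant intervals have a significant union or a significant intersection. So if $(i,j)$ is not significant, then
\[
O_{i+1,j}\cup O_{i,j-1}=O_{ij},\qquad O_{i+1,j}\cap O_{i,j-1}=O_{i+1,j-1}.
\]
The number of components of $O_{ij}$ therefore obeys the same recursion as $\chi_{ij}$, and the two are equal. Consequently $\II_{\{N_*\ge1\}}\le\chi_{0m}\le N_*$, where $N_*$ is the largest number of disjoint significant intervals.

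Put $p=\PP\{N_*\ge1\}$. It remains to show that $\PP\{N_*\ge l\}\le p^l$, for then $p\le\kappa\le p/(1-p)$. Without conditioning, this follows by restarting the walk at the first right endpoint of a significant interval.

For the bridge we use the theorem of van den Berg and Jonasson \cite{BJ}: for a uniformly random subset of fixed size, two increasing events occur disjointly with probability at most the product of their probabilities. Apply it to the normalized sums over $m$ equal blocks of a random arrangement of equally many signs $+1$ and $-1$. This gives the inequality for those sums. As the block length grows, they converge in law to the Gaussian observations conditioned on $S_m=0$. The interval $(0,m)$ is never significant, and every other increment has a continuous limit law. So the inequality passes to the limit. \hfill$\Box$

\section{Appendix}

\begin{lemma}\label{L1}
Let $B$ be a standard Brownian motion in $\mathbb R^k$ and let $|n|=1$. Let $0=r_0<r_1<\cdots$ tend to infinity with gaps at most $\delta$. If $\Lambda>0$, $\Lambda^2\delta\le1$ and $w\ge0$, then
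\[
\PP\big\{n\cdot B(r_i)+\Lambda(r_i+|B(r_i)|^2)\ge w\ \text{ whenever }0<r_i\le\Lambda^{-2}\big\}\le\frac{C\Lambda\sqrt\delta}{1+w^2/\delta},
\]
where $C$ depends only on $k$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L1}.}
By scaling, take $\Lambda=1$. The constraint at $r_1$ alone has probability at most $C\delta^2/w^4$. So we may assume that $w\le1$, and then that $\delta$ is small.

Put $R(r)=|B(r)+n/2|$. The constraint reads $R^2\ge\frac14+w-r$. For $r\le\frac1{16}$ it implies $R\ge\frac12+\frac w2-2r\ge\frac38$. Outside an event of probability $O(\delta^2)$, it then follows that $R\ge\frac14$ throughout $[0,\frac1{16}]$. In that case It\^o's formula gives $R(r)\le\frac12+\beta(r)+2(k-1)r$, where $\beta$ is a real Brownian motion. Hence $M(r)=\beta(r)+2kr$ is at least $w/2$ at all grid times in $(0,\frac1{16}]$.

This event and the event $\{M(r)\ge1\text{ for all }r\ge\frac1{16}\}$ are both increasing in the increments of $\beta$, and the second has positive probability. By Harris' inequality, it suffices to bound $\PP\{M(r_i)\ge w/2\text{ for all }i\ge1\}$.

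Start $M$ from $y\ge0$, and let $T_0$ be the first grid time at which it is negative. The normal law has an increasing failure rate, so given $T_0<\infty$, the overshoot $-M(T_0)$ is stochastically smaller than $|\beta(\delta)|$. Optional stopping for the martingale $e^{-4kM}$ gives
\[
e^{-4ky}\le(1+C\sqrt\delta)\,\PP\{T_0<\infty\}.
\]
Thus $\PP\{T_0=\infty\}\le C(y+\sqrt\delta)$. Apply this from time $r_1$. The required probability is at most
\[
C\,\EE\{M(r_1)+\sqrt\delta;\ M(r_1)\ge w/2\}\le\frac{C\sqrt\delta}{1+w^2/\delta}.
\]
\hfill$\Box$

\end{document}
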